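# Two-Layer Domain-Adversarial Networks Enforce a Single Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can run importance weighting and a two-layer domain adversarial neural network (DANN) in context and choose between them. We ask what the DANN branch computes. Its discriminator places one constraint on every hidden neuron, yet we prove that only one constraint on the predictor survives. For softplus, GELU and SiLU, and for domains with different means, the invariant networks are dense in the functions whose source and target averages agree, unless the domains coincide exactly after the mean difference is projected out. Consequently, a wide DANN with a strong adversary returns the source regression function minus a multiple of the centered density ratio, when that ratio exists and is bounded. On almost every dataset of $N$ points in $\mathbb R^d$, width $2\lceil N/d\rceil+2$ suffices to make every target labeling with the source average a stable global solution.

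## 1 Introduction

Unsupervised domain adaptation (UDA) seeks a predictor for a target domain from labeled source data and unlabeled target data. Instance-based methods reweight the source by a density ratio, and feature-based methods learn features that hide the domain. Hataya, Matsui and Imaizumi (2024) construct Transformers that run one method of each kind in context: importance-weighted learning (IWL) with the uLSIF estimator (Kanamori et al., 2009), and DANN (Ganin et al., 2016). Their selector uses IWL when the source support contains the target support, and DANN otherwise.

The value of this choice depends on what the second branch computes. As in the shallow model of Ganin et al., one hidden layer feeds a linear label head and a linear discriminator. To defeat the discriminator, each neuron must have the same mean in both domains. Every neuron is therefore confined to the zero set of a function that the domains determine. Which predictors can be built from such neurons?

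Earlier work covers two extremes. With linear features, mean matching deletes one input direction, which can be the correct adaptation (Chen & Bühlmann, 2021). With flexible features, invariance is compatible with large target error (Shu et al., 2018; Zhao et al., 2019; Johansson et al., 2019). These failure constructions use unrestricted feature maps or specially chosen domains. For one hidden layer, density (Leshno et al., 1993), approximation rates (Mhaskar, 1996) and memory capacity (Madden & Thrampoulidis, 2023) are known when the neurons can be chosen freely. Lin & Pinkus (1993) restrict the directions of ridge functions but leave their profiles free. To our knowledge, the predictors of invariant two-layer networks have not been characterized.

In this study, we characterize them for domains with different means. Our contributions are the following.

1. We prove a dichotomy. Either the projection orthogonal to the mean difference is exactly invariant, or invariant networks approximate every continuous function with equal source and target averages. In the second case they attain Mhaskar's rate for unconstrained networks (Theorem 1).
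2. We determine what DANN does on each side of the selection rule. With a bounded density ratio, it subtracts a multiple of the centered ratio from the source regression. Outside the source support, it admits any prediction up to an additive constant (Theorem 2).
3. We show that every mean-matched labeling of a generic target sample is a stable global solution of the iteration that the Transformer simulates. The width matches, up to an additive constant, the bound of Madden & Thrampoulidis for interpolation alone. This result also covers sigmoid, tanh and ELU (Theorem 3).

## 2 Preliminary

### 2.1 Unsupervised Domain Adaptation

**Setup.** Let $\mathcal X\subset\mathbb R^d$ be compact, with $d\ge2$. The domains $P_S,P_T$ are distributions on $\mathcal X\times[-1,1]$, with input marginals $P_S^X,P_T^X$. Write
$$\mu(f)=\mathbb E_Tf(x)-\mathbb E_Sf(x),\qquad \delta=\mu(x)\in\mathbb R^d,\qquad f_S(x)=\mathbb E_S[y\mid x].$$
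We fix a version of $f_S$ with $|f_S|\le1$ and put $\sigma^2=\mathbb E_S(y-f_S(x))^2$.

**Instance-based Methods.** uLSIF estimates $q=dP_T^X/dP_S^X$ by least squares, and IWL minimizes the source risk weighted by the estimate. Under covariate shift, the conditional law of $y$ is the same in both domains, so the best target predictor for the squared loss is $f_S$.

**Feature-based Methods.** For $u=(a,b)\in\mathbb R^d\times\mathbb R$, let $r_u(x)=r(a^\top x+b)$. The label head and the discriminator are
$$\Lambda(x)=\sum_{k=1}^Kw_kr_{u_k}(x),\qquad \Delta(x)=\sum_{k=1}^Kv_kr_{u_k}(x).$$
With $U=(u_1,\dots,u_K)$ and $\lambda>0$, DANN solves $\min_{U,w}\max_v\,L-\lambda\Omega$, where
$$L(U,w)=\mathbb E_S(\Lambda(x)-y)^2,\qquad \Omega(U,v)=\mathbb E_S\log(1+e^{\Delta})+\mathbb E_T\log(1+e^{-\Delta}).$$
The parameters lie in $\mathcal W=\{\max_k\|u_k\|\le B_u,\ \|w\|\le B_w,\ \|v\|\le B_v\}$, with Euclidean norms and positive bounds. The iteration is
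$$(U,w,v)\leftarrow\Pi_{\mathcal W}\big(U-\eta\nabla_U(L-\lambda\Omega),\ w-\eta\nabla_wL,\ v-\eta\lambda\nabla_v\Omega\big),\tag{1}$$
where $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$.

This is the model of Hataya et al. with two changes. We include a bias, which amounts to a constant input coordinate. We also use the squared loss for the label head, a choice that plays no role in Theorem 1.

### 2.2 Invariant Networks

Put $G(u)=\mu(r_u)$. A neuron is *invariant* if $G(u)=0$, and a network is invariant if all its neurons are. Up to a constant, the outer objective of DANN is
$$J_\lambda(U,w)=L(U,w)+\lambda\Big(2\log2-\min_{\|v\|\le B_v}\Omega(U,v)\Big).$$
The function $\Omega$ is convex in $v$, and
$$\Omega(U,0)=2\log2,\qquad \partial_{v_k}\Omega(U,0)=-G(u_k)/2.\tag{2}$$
Hence $J_\lambda\ge L$, with equality exactly for invariant networks. This equivalence between defeating linear classifiers and matching means is known (Belrose et al., 2023).

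Let $\mathcal I_K$ be the set of predictors $\Lambda$ of invariant networks of width $K$ with parameters in $\mathcal W$. These sets increase with $K$, and we write $\mathcal I$ for their union. Splitting each neuron into $j$ copies divides $\|w\|$ by $\sqrt j$. Thus $\mathcal I$ is the linear span of the invariant neurons with $\|u\|\le B_u$.

## 3 The Predictors of Invariant Networks

### 3.1 Setup and Notion

**Definition 1.** A *smooth rectifier* is a real analytic function $r:\mathbb R\to\mathbb R$ with $r'(0)\ne0$ such that, for some function $E(b)\to\infty$,
$$r'(b)\to1,\qquad |r^{(k)}(b)|=e^{-(1+o(1))E(b)}\quad\text{for each }k\ge2,\qquad\text{as }b\to+\infty.$$

Softplus and SiLU qualify with $E(b)=b$, since their higher derivatives are asymptotic to $\pm e^{-b}$ and $\pm be^{-b}$. GELU qualifies with $E(b)=b^2/2$, since its higher derivatives are nonzero polynomials times $e^{-b^2/2}$.

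### 3.2 A Dichotomy

**Theorem 1.** *Let $r$ be a smooth rectifier, let $\delta\ne0$, and let $\pi$ be the orthogonal projection onto $\delta^\perp$. Closures are taken in $C(\mathcal X)$.*

*(a) If $\pi x$ has different laws in the two domains, then for all $B_u,B_w>0$,*
$$\overline{\mathcal I}=\{f\in C(\mathcal X):\ \mathbb E_Sf=\mathbb E_Tf\}.$$
*Moreover, let $s\ge1$ be an integer, and let $f$ be $C^s$ on a closed cube containing $\mathcal X$, with $\mu(f)=0$. For every $K$, some linear combination of $K$ invariant neurons with $\|u_k\|\le B_u$ approximates $f$ uniformly on $\mathcal X$ within $CK^{-s/d}\|f\|_{C^s}$. Here the outer weights are unrestricted, and $C$ does not depend on $f$ or $K$.*

*(b) If $\pi x$ has the same law in the two domains, then for all sufficiently small $B_u$,*
$$\overline{\mathcal I}=\{g\circ\pi:\ g\in C(\pi\mathcal X)\}.$$

Case (b) includes exact translations, where DANN behaves as intended and discards the direction of the shift. Case (a) holds as soon as the two covariances differ on $\delta^\perp$, however slightly. The discarded direction then returns in full.

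By duality, (a) says that the zeros of $G$ in an arbitrarily small ball around the origin determine $\mu$ up to a scalar. This resembles Marr's conjecture on the zeros of wavelet transforms. The expansion in moments used below is related to the approach of Allen & Kon (2014) to that conjecture.

Universality of the activation is not enough for (a). For $r=\exp$, every $f\in\mathcal I$ satisfies $\mu(f(\cdot+h))=0$ for all $h$. If the supports lie in the interior of $\mathcal X$, small shifts $h$ give infinitely many independent constraints.

The assumption $\delta\ne0$ is also needed. Suppose that the target is the source plus independent centered noise with nonsingular covariance. For softplus, Jensen's inequality then shows that every invariant neuron is constant.

#### Proof Outline

Rotate the coordinates so that $\delta=\|\delta\|e_1$. Write $x=(\xi,z)$ and $a=(t,\omega)$, with $z,\omega\in\mathbb R^{d-1}$. Compactly supported measures are determined by their moments, so in case (a) there is a least $m$ such that
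$$Q(\omega)=\mu\big((\omega^\top z)^m\big)\not\equiv0.$$
We have $m\ge2$ because $\mu(1)=0$ and $\mu(z)=0$. Give the monomial $\xi^iz^\gamma$ the *weight* $mi+|\gamma|$. Fix an open interval $I\subset(-B_u,B_u)$ on which $r'\ne0$, and define
$$\kappa(b)=-\frac{r^{(m)}(b)}{m!\,\|\delta\|\,r'(b)},\qquad A_{i\gamma}(\omega,b)=\frac{r^{(i+|\gamma|)}(b)\,\kappa(b)^i\,Q(\omega)^i\,\omega^\gamma}{i!\,\gamma!}.$$

**Step 1: Expansion along the zero set.** A small invariant neuron has a component of order $\varepsilon^m$ in the direction of the shift.

**Lemma 1.** *Fix $D\ge m$ and $(\omega,b)\in\mathbb R^{d-1}\times I$. For small $\varepsilon>0$ there is an invariant neuron $u=(t(\varepsilon),\varepsilon\omega,b)$ with $\|u\|<B_u$ and*
$$r_u(x)=\sum_{mi+|\gamma|\le D}\varepsilon^{mi+|\gamma|}\big(A_{i\gamma}(\omega,b)+O(\varepsilon)\big)\xi^iz^\gamma+O(\varepsilon^{D+1}).$$
*The coefficients do not depend on $x$, and the remainder is uniform on $\mathcal X$.*

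**Step 2: Separation by the bias.** Different powers of $\xi$ carry coefficients that decay at different rates in $b$. As a result, the leading coefficients satisfy only one linear relation, the one that expresses $G=0$.

**Lemma 2.** *The functions $A_{i\gamma}$ with $(i,\gamma)\ne(1,0)$ are linearly independent on $\mathbb R^{d-1}\times I$.*

**Step 3: Polynomial approximation.** Following Leshno et al. (1993) and Mhaskar (1996), we extract polynomials from neurons with small weights.

**Lemma 3.** *Let $p$ be a polynomial of degree at most $k$, where $k\ge1$, with $\mu(p)=0$. Then $p$ is a uniform limit of linear combinations of at most $(mk+1)^d$ invariant neurons with $\|u\|<B_u$.*

The theorem then follows from classical polynomial approximation. Appendix A.1 contains the proofs.

## 4 Consequences for Algorithm Selection

Theorem 1 lets us solve the population DANN problem on each side of the overlap condition.

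**Theorem 2.** *Assume the hypotheses of Theorem 1(a), and fix $B_u,B_w,B_v>0$.*

*(a) Suppose that $q$ exists and is bounded. Define*
$$f^*=f_S-\tau\,(q-1),\qquad \tau=\frac{\mathbb E_Tf_S-\mathbb E_Sf_S}{\mathbb E_S(q-1)^2}.$$
*Let $f_{K,\lambda}$ be the predictor of any minimizer of $J_\lambda$ at width $K$. With $C$ independent of $\lambda$,*
$$\limsup_{K\to\infty}\ \mathbb E_S(f_{K,\lambda}-f^*)^2\le C\tau^2/\lambda.$$

*(b) Suppose that $P_S^X(A)=0<P_T^X(A)$ for a Borel set $A$. For every bounded measurable $g:A\to\mathbb R$, there are a constant $c$ and invariant networks $f_K\in\mathcal I_K$ such that $f_K\to g+c$ in $L^2(P_T^X|_A)$. For every $\lambda$, their objective values tend to $\sigma^2$, which is a lower bound on $J_\lambda$ at all widths.*

Part (a) connects the two frameworks. As the width and then $\lambda$ grow, DANN depends on the target only through the function $q$ that uLSIF estimates. IWL multiplies the loss by $q$, whereas DANN subtracts $\tau(q-1)$ from the prediction. Under covariate shift, the limiting excess target risk is exactly $\tau^2\,\mathbb E_T(q-1)^2$. Lower bounds show that invariance must cost accuracy when the label distributions differ (Zhao et al., 2019). Here we obtain the predictor itself.

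Part (b) is the case in which the selector of Hataya et al. calls DANN. On the region that caused the call, the objective of a wide network does not determine the shape of the prediction.

#### Proof Outline

**Step 1: Upper bound on the objective.** By Theorem 1, every bounded function with $\mu(f)=0$ can be approached at no adversarial cost. This gives (b).

**Step 2: Lower bound on the penalty.** The discriminator can copy a multiple of the label head, so the penalty is at least of order $\lambda\mu(f)^2$.

**Step 3: Projection.** What remains is regression under an equal-means constraint, as in fair regression (Calders et al., 2013). Its solution is $f^*$.

The details are in Appendix A.2.

## 5 In-context DANN on a Finite Dataset

A Transformer receives source pairs $(x_i,y_i)_{i\le n}$, target inputs $x_{n+1},\dots,x_N$ and a query $x_{N+1}$, where $1\le n<N$. In this section $\mathbb E_S$, $\mathbb E_T$ and $\mu$ refer to the empirical distributions. The mean-matched outputs form the $N$-dimensional space
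$$H=\Big\{y\in\mathbb R^{N+1}:\ \frac1n\sum_{i\le n}y_i=\frac1{N-n}\sum_{n<i\le N}y_i\Big\}.$$
A *global saddle point* is a point of $\mathcal W$ at which $(U,w)$ globally minimizes, and $v$ globally maximizes, $L-\lambda\Omega$.

**Theorem 3.** *Let $r$ be real analytic and not a polynomial on some open interval $I\subset(-B_u,B_u)$, and let $K\ge2\lceil N/d\rceil+2$. For Lebesgue-almost every $(x_1,\dots,x_{N+1})$ and every $y\in H$ extending the source labels, there is an invariant network $(U,w)$ with $\|u_k\|<B_u$ and*
$$\Lambda(x_i)=y_i\qquad(i=1,\dots,N+1).$$
*For all $B_w>\|w\|$, $B_v>0$ and $\lambda>0$, it has the following properties.*

*(a) The point $(U,w,0)$ is a global saddle point.*

*(b) Let $\eta>0$ be sufficiently small and let $\varepsilon>0$. From every initialization in some neighborhood of $(U,w,0)$, iteration (1) converges geometrically to a global saddle point whose outputs are within $\varepsilon$ of $y$.*

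The conclusion holds almost surely for independent samples from any two domains with densities, even identical ones. If both samples have balanced binary labels, one stable global solution fits the source and misclassifies every target point. The prediction at the query is unconstrained. Accurate simulation of (1) therefore gives no target guarantee without an assumption on the initialization or on $B_w$.

The width has the optimal order. If $r$ is $C^1$ and $K(d+2)<N$, then Sard's theorem shows that even unconstrained networks attain only a null subset of $H$.

There is also a consequence for the cross-entropy loss. If both classes occur in the source sample, any signs on the target and the query extend to a vector in $H$ with the correct source signs. Scaling $w$ then gives invariant networks with these predictions and arbitrarily small source loss.

#### Proof Outline

Choose $b_0\in I$ with $r^{(j)}(b_0)\ne0$ for all $j\ge0$, which excludes only countably many points. For almost every dataset, the invariant neurons near $(0,b_0)$ form a connected analytic manifold $Z$. Let
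$$\mathcal E_K:(Z\times\mathbb R)^K\to H$$
send a network to its outputs. Call a network *regular* if the derivative of $\mathcal E_K$ there is onto. Put $\varphi(u)=\|\nabla G(u)\|^2$.

**Step 1: Full rank.** We verify a rank condition on a dataset in which one point absorbs all the constraints, and extend it to generic data.

**Lemma 4.** *For almost every dataset, a regular network of width $K_0=\lceil N/d\rceil$ exists.*

**Step 2: Interpolation.** We subtract two networks, a device used by Bubeck et al. (2020) and Madden & Thrampoulidis (2023). One spare neuron in each lets us separate the values of $\varphi$.

**Lemma 5.** *For such a dataset and $K\ge2K_0+2$, every $y\in H$ is the output of a regular network with distinct values $\varphi(u_1),\dots,\varphi(u_K)$.*

**Step 3: Stability.** In the linearized game, each neuron oscillates against its discriminator weight at a frequency proportional to $\sqrt{\varphi(u_k)}$. Distinct frequencies ensure that every oscillation is damped. This step uses the eigenvector argument of Wang & Chizat (2023), and treats the manifold of equilibria as in Mescheder et al. (2018).

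The details are in Appendix A.3.

## 6 Conclusion and Discussion

Under the hypotheses of Theorem 1(a), the discriminator of a wide two-layer DANN enforces only that the average prediction is the same in both domains. On finite generic data, the same is true once the width is about twice the interpolation threshold.

Any further adaptation must come from the initialization or from limits on width and weights. Such limits can help. Suppose that $r$ is softplus and that $P_T^X$ is within 1-Wasserstein distance $\varepsilon$ of the translate of $P_S^X$ by $h$. Since $r'\le1$ and $r'$ is bounded away from zero on bounded sets, every invariant neuron satisfies $|a^\top h|\le C\varepsilon$. Hence $|f(x+h)-f(x)|\le C\varepsilon B_w\sqrt K$ for all $f\in\mathcal I_K$.

**Limitations.** Our constructions may need very large outer weights, or very large width when $B_w$ is fixed. Theorem 3(b) is local and does not say which solution a typical initialization reaches. We do not treat nonlinear discriminators. Theorems 1 and 2 remain open for sigmoid and ELU. For sigmoid, Lemma 2 fails when $m=2$, because $r^{(4)}$, $r'''\kappa$ and $r''\kappa^2$ are all $r'$ times an odd cubic in $\tanh(b/2)$.

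## A Proofs

We use one elementary fact twice. If $j$ functions on a set are linearly independent, then their evaluation vectors span $\mathbb R^j$, so there are $j$ points at which their evaluation matrix is invertible.

### A.1 The Predictors of Invariant Networks

*Proof of Lemma 1.* We have $G(0,0,b)=0$ and $\partial_tG(0,0,b)=r'(b)\|\delta\|\ne0$. The implicit function theorem gives a smooth $t(\varepsilon)$ with $t(0)=0$ and $G(t(\varepsilon),\varepsilon\omega,b)=0$. By the minimality of $m$,
$$G(t,\varepsilon\omega,b)=\varepsilon^m\frac{r^{(m)}(b)}{m!}Q(\omega)+O(\varepsilon^{m+1})+t\big(r'(b)\|\delta\|+O(|t|+\varepsilon)\big).$$
Hence $t(\varepsilon)=\varepsilon^m\big(\kappa(b)Q(\omega)+O(\varepsilon)\big)$. In particular, $\|u\|\to|b|<B_u$. Taylor's formula gives, uniformly on $\mathcal X$,
$$r(b+t\xi+\varepsilon\omega^\top z)=\sum_{i+|\gamma|\le D}\frac{r^{(i+|\gamma|)}(b)}{i!\,\gamma!}\,t^i\varepsilon^{|\gamma|}\omega^\gamma\,\xi^iz^\gamma+O(\varepsilon^{D+1}).$$
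Substitute $t(\varepsilon)$ and absorb the terms of weight greater than $D$ into the remainder. ∎

*Proof of Lemma 2.* The function $A_{i\gamma}$ is homogeneous of degree $mi+|\gamma|$ in $\omega$. It therefore suffices to consider relations among indices of a single weight $j$. For $j=0$ the only function is $r(b)$, and for $j=1$ the functions are $r'(b)\omega_l$. These are independent.

Let $j\ge2$. Since $(1,0)$ is excluded, every index of weight $j$ satisfies
$$k_i:=i+|\gamma|=j-(m-1)i\ge2.$$
A relation $\sum c_{i\gamma}A_{i\gamma}=0$ has the form
$$\sum_ir^{(k_i)}(b)\,\kappa(b)^i\,Q(\omega)^ip_i(\omega)=0,\qquad p_i(\omega)=\sum_{|\gamma|=j-mi}\frac{c_{i\gamma}\,\omega^\gamma}{i!\,\gamma!}.$$
Fix $\omega$ and multiply by $r'(b)^j$. With $C_i=(-m!\|\delta\|)^{-i}Q(\omega)^ip_i(\omega)$, we obtain
$$\sum_iC_i\,r^{(k_i)}(b)\,r^{(m)}(b)^i\,r'(b)^{j-i}=0$$
on $I$. By analyticity, this holds on all of $\mathbb R$.

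As $b\to+\infty$, the function multiplying $C_i$ has absolute value $e^{-(i+1+o(1))E(b)}$. If some $C_i$ were nonzero, the term with the least such $i$ would dominate the others, which is impossible. Thus $Q^ip_i\equiv0$ for every $i$. Since $Q$ is a nonzero polynomial, all $c_{i\gamma}$ vanish. ∎

*Proof of Lemma 3.* Take $D=mk$, so that every monomial of $p$ has weight at most $D$. Let $\mathcal A$ be the set of indices of weight at most $D$ other than $(1,0)$. Then $|\mathcal A|\le(mk+1)^d$. By Lemma 2, there are $|\mathcal A|$ points $(\omega_l,b_l)$ at which the matrix $A^0=(A_{i\gamma}(\omega_l,b_l))$, with rows indexed by $\mathcal A$, is invertible.

Take the corresponding neurons from Lemma 1. Their coefficients with indices in $\mathcal A$ form the matrix
$$\operatorname{diag}\big(\varepsilon^{mi+|\gamma|}\big)\big(A^0+O(\varepsilon)\big),$$
whose inverse is $O(\varepsilon^{-D})$. We can therefore choose outer weights of size $O(\varepsilon^{-D})$ that reproduce exactly the coefficients of $p$ with indices in $\mathcal A$. The resulting network satisfies
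$$f_\varepsilon=p+c_\varepsilon\xi+O(\varepsilon)$$
uniformly on $\mathcal X$, for some scalar $c_\varepsilon$. Apply $\mu$ to both sides. Since $\mu(f_\varepsilon)=\mu(p)=0$ and $\mu(\xi)=\|\delta\|$, we get $c_\varepsilon=O(\varepsilon)$. Hence $f_\varepsilon\to p$. ∎

*Proof of Theorem 1.* (a) Every function in $\overline{\mathcal I}$ satisfies $\mu(f)=0$. Conversely, let $f$ be continuous with $\mu(f)=0$, and let $p$ be any polynomial. The polynomial $\tilde p=p-\mu(p)\xi/\|\delta\|$ satisfies $\mu(\tilde p)=0$. Since $|\mu(p)|\le2\|p-f\|_\infty$,
$$\|\tilde p-f\|_\infty\le\big(1+2\|\xi\|_\infty/\|\delta\|\big)\|p-f\|_\infty.$$
The Weierstrass theorem and Lemma 3 give $f\in\overline{\mathcal I}$.

For the rate, Jackson's theorem provides, for each $k\ge1$, a polynomial of degree at most $k$ within $Ck^{-s}\|f\|_{C^s}$ of $f$ on the cube. Apply Lemma 3 to its correction $\tilde p$, with the largest $k$ such that $(mk+1)^d\le K$. For $K<(m+1)^d$, use the zero network and enlarge $C$.

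(b) Here $G(0,\omega,b)=0$ for all $\omega$ and $b$. Since $\partial_tG(0)=r'(0)\|\delta\|\ne0$, the function $G$ is strictly monotone in $t$ on a small ball around the origin. Its zeros in that ball are exactly the points with $t=0$, so every invariant network is a function of $z$.

The derivatives of the neurons in $\omega$ at $\omega=0$ are uniform limits of difference quotients. Thus $r^{(|\gamma|)}(b)z^\gamma\in\overline{\mathcal I}$ for $|b|<B_u$. No derivative of $r$ vanishes on an interval, so $\overline{\mathcal I}$ contains every polynomial in $z$. The Weierstrass theorem completes the proof. ∎

### A.2 Consequences for Algorithm Selection

*Proof of Theorem 2.*

**Step 1.** Let $f$ be bounded and measurable with $\mu(f)=0$. Approximate it in $L^2(P_S^X+P_T^X)$ by continuous functions $g_j$. Then $\mu(g_j)\to0$, so the functions $g_j-\mu(g_j)\xi/\|\delta\|$ also converge to $f$. By Theorem 1, there are $f_K\in\mathcal I_K$ converging to $f$ in this space. Their penalty is zero, so their objective values tend to
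$$\sigma^2+\mathbb E_S(f-f_S)^2.\tag{3}$$

For (b), let $f=f_S$ outside $A$ and $f=g+c$ on $A$. The quantity $\mu(f)$ is affine in $c$ with slope $P_T^X(A)>0$, so some $c$ makes it zero. Then (3) equals $\sigma^2$, while $J_\lambda\ge L\ge\sigma^2$ always holds.

**Step 2.** For (a), take norms and inner products of functions in $L^2(P_S^X)$. Then $\mu(f)=\langle q-1,f\rangle$, and $\chi:=\|q-1\|>0$ because $\delta\ne0$. The function $f^*$ is the orthogonal projection of $f_S$ onto $\{\mu=0\}$, so $\|f^*-f_S\|\le\|f_S\|\le1$. By (3),
$$\min J_\lambda\le\sigma^2+\|f^*-f_S\|^2+o(1)\qquad(K\to\infty).\tag{4}$$

Write $f=f_{K,\lambda}$, with outer weights $w$. For large $K$, (4) gives $\|f\|\le3$. Hence
$$|\mu(f)|\le3\chi,\qquad \mathbb E_Sf^2+\mathbb E_Tf^2\le V:=9(1+\|q\|_\infty).$$
Put $c_0=\min\{2/V,\ B_v/(3\chi B_w)\}$. The discriminator $v=c_0\mu(f)w$ is feasible and computes $c_0\mu(f)f$. The inequality $\log(1+e^t)\le\log2+t/2+t^2/8$ gives
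$$2\log2-\Omega(U,v)\ge\frac{c_0}2\mu(f)^2-\frac{c_0^2V}8\mu(f)^2\ge\frac{c_0}4\mu(f)^2.\tag{5}$$

**Step 3.** Since $f^*-f_S=-\tau(q-1)$ and $\mu(f^*)=0$,
$$\|f-f_S\|^2=\|f-f^*\|^2+\|f^*-f_S\|^2-2\tau\mu(f).$$
Combining this identity with (4) and (5), we obtain
$$\|f-f^*\|^2\le2\tau\mu(f)-\frac{\lambda c_0}4\mu(f)^2+o(1)\le\frac{4\tau^2}{c_0\lambda}+o(1).\qquad∎$$

### A.3 In-context DANN on a Finite Dataset

Write $x=(\xi,z)$ and $a=(t,\omega)$ in the original coordinates, without rotation. For almost every dataset, $\mu(\xi)\ne0$. Then $\partial_tG(0,0,b_0)=r'(b_0)\mu(\xi)\ne0$, so the nearby zeros of $G$ form an analytic graph $t=T(\omega,b)$, with $T(0,b)=0$. Let $Z$ be this graph over a small open ball around $(0,b_0)$.

We have $\varphi(0,0,b)=r'(b)^2\|\delta\|^2$, and $r,r',r''$ are nonzero at $b_0$. We may therefore shrink the ball so that, throughout $Z$:

- $\|u\|<B_u$, and all preactivations $a^\top x_i+b$ lie in $I$;
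- $r_u(x_i)\ne0$ for all $i$;
- $\varphi>0$, and the differential of $\varphi|_Z$ is nonzero.

*Proof of Lemma 4.* Identify $H$ with $\mathbb R^N$ by deleting the coordinate $i=1$. Fix distinct reals $s_1,\dots,s_{K_0}$, and consider the network in $(Z\times\mathbb R)^{K_0}$ with
$$w_k=1,\qquad b_k=b_0,\qquad\omega_k=\varepsilon s_ke_1\in\mathbb R^{d-1}.$$
Let $M(\varepsilon)$ be the $N\times K_0d$ Jacobian of its outputs with respect to the variables $(w_k,\omega_k)$. Put $F(\varepsilon)=\det(MM^\top)$.

The function $F$ is analytic near zero. Implicit differentiation of $T$ at $(0,b_0)$ divides only by $r'(b_0)\mu(\xi)$. Each Taylor coefficient of $F$ is therefore a polynomial in the inputs and $1/\mu(\xi)$. It suffices to find one dataset with $\mu(\xi)\ne0$ and $F\not\equiv0$. Some Taylor coefficient is then a nonzero rational function of the inputs, so for almost every dataset $F(\varepsilon)\ne0$ for all small $\varepsilon\ne0$.

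Take $\xi_1=1$ and $\xi_i=0$ for $i\ge2$, so that $\mu(\xi)=-1/n$. The outputs at $x_2,\dots,x_{N+1}$ no longer involve $T$. The columns of $M(\varepsilon)$ are the values at $z_2,\dots,z_{N+1}$ of the functions
$$r(b_0+\varepsilon s_kz^{(1)}),\qquad z^{(j)}\,r'(b_0+\varepsilon s_kz^{(1)})\qquad(k\le K_0,\ j\le d-1),\tag{6}$$
where $z^{(j)}$ is the $j$th coordinate of $z$.

For $\varepsilon=1$, these functions are independent on every small ball around $z=0$. To see this, take a relation with coefficients $\alpha_k$ and $\beta_{kj}$, and expand it in powers of $z$. No derivative of $r$ vanishes at $b_0$, so for every univariate polynomial $p$,
$$\sum_k\big(\alpha_kp(s_k)+\beta_{k1}p'(s_k)\big)=0,\qquad\sum_k\beta_{kj}p(s_k)=0\quad(j\ge2).$$
Hermite interpolation shows that all the coefficients vanish.

Since $K_0d\ge N$, we can choose $N$ points at which the functions (6) with $\varepsilon=1$ have rank $N$. Choose them so close to zero that all arguments in (6) stay in $I$ for $|\varepsilon|<2$. Then (6) extends $F$ analytically to this interval, and $F(1)>0$. Hence $F\not\equiv0$ near zero. ∎

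*Proof of Lemma 5.* Let $K_1=K_0+1$. Choose a network $\theta\in(Z\times\mathbb R)^{K_1}$ such that its values $\varphi(u_k)$ are distinct and deleting any one neuron leaves a regular network. Such a network exists. By Lemma 4 and the choice of $Z$, each of these finitely many conditions fails only on the zero set of a nonzero analytic function on a connected manifold.

The level set of $\mathcal E_{K_1}$ through $\theta$ is locally a manifold with tangent space $\ker D\mathcal E_{K_1}(\theta)$. Any tangent motion of one neuron can be compensated by the other $K_0$ neurons. Therefore none of the functionals $d\varphi(u_k)$ vanishes identically on this kernel, and some vector in the kernel makes all of them nonzero. Move a short distance in the level set along a curve with this tangent. We reach a network $\theta'$ with the same outputs as $\theta$, such that the $2K_1$ values of $\varphi$ in the two networks are distinct.

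Join $\theta$ to $\theta'$, negating the outer weights of $\theta'$. Add $K-2K_1$ neurons from $Z$ with outer weight zero and new values of $\varphi$. The result is regular, has distinct values of $\varphi$, and has output $0$.

The first two properties persist nearby. By the submersion theorem, the nearby outputs cover a neighborhood of $0$ in $H$. Multiplying $w$ by a positive constant scales the output and preserves both properties, so every $y\in H$ is attained. ∎

*Proof of Theorem 3.* Take the network given by Lemma 5.

(a) By (2) and convexity, $v=0$ maximizes $L-\lambda\Omega$. At $v=0$, the term $\Omega$ is constant in $U$, and $L=0$ is minimal. The same argument applies to any invariant network that fits the source labels.

(b) Let $R$ and $\Gamma$ be the Jacobians of $(\Lambda(x_i))_{i\le n}$ and $(G(u_k))_{k\le K}$ with respect to $(U,w)\in\mathbb R^{K(d+2)}$. Then
$$\Gamma\Gamma^\top=\operatorname{diag}\big(\varphi(u_1),\dots,\varphi(u_K)\big),$$
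so $\Gamma$ is onto. Its kernel is the tangent space of $(Z\times\mathbb R)^K$. The network is regular and $H$ projects onto the source coordinates, so $R$ maps this kernel onto $\mathbb R^n$. Consequently, near our point,
$$\mathcal M=\{v=0,\quad G(u_k)=0\ \ (k\le K),\quad\Lambda(x_i)=y_i\ \ (i\le n)\}$$
is a manifold with tangent space $\mathcal T=\{(p,0):Rp=0,\ \Gamma p=0\}$. Its points are global saddle points and are fixed by (1). Our point is interior to $\mathcal W$, so the projection is inactive nearby.

By (2), the derivative of the update at our point is $\mathrm{Id}-\eta S$, where
$$S=\begin{pmatrix}\frac2nR^\top R&\frac\lambda2\Gamma^\top\\[2pt]-\frac\lambda2\Gamma&\lambda\Sigma\end{pmatrix},\qquad\Sigma_{kl}=\tfrac14(\mathbb E_S+\mathbb E_T)[r_{u_k}r_{u_l}].$$
The matrix $\Sigma$ is positive semidefinite with positive diagonal. If $(p,v)$ is a complex unit eigenvector of $S$ with eigenvalue $\zeta$, then
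$$\operatorname{Re}\zeta=\tfrac2n\|Rp\|^2+\lambda v^*\Sigma v\ge0.$$

Suppose that $\operatorname{Re}\zeta=0$. Then $Rp=0$ and $\Sigma v=0$, and the eigenvalue equations become
$$\tfrac\lambda2\Gamma^\top v=\zeta p,\qquad-\tfrac\lambda2\Gamma p=\zeta v.$$
They imply $\frac{\lambda^2}4\Gamma\Gamma^\top v=-\zeta^2v$. The values $\varphi(u_k)$ are distinct, so $v$ is a multiple of a coordinate vector. Since $\Sigma v=0$ and $\Sigma$ has positive diagonal, $v=0$. It follows that $\zeta=0$ and $\Gamma p=0$.

Thus $\ker S=\mathcal T$, and the same argument gives $\ker S^\top=\mathcal T$. The range of $S$ is therefore $\mathcal T^\perp$, and all eigenvalues of $S$ on $\mathcal T^\perp$ have positive real part. For small $\eta$, the restriction of $\mathrm{Id}-\eta S$ to $\mathcal T^\perp$ is a strict contraction in a suitable norm.

Finally, translate our point to the origin. Write $\mathcal M$ as the graph of a smooth map $h:\mathcal T\to\mathcal T^\perp$ defined near zero, with $h(0)=0$ and $Dh(0)=0$. Give the point $\alpha+h(\alpha)+\beta$ the coordinates $(\alpha,\beta)\in\mathcal T\times\mathcal T^\perp$. The update $(\alpha,\beta)\mapsto(\alpha^+,\beta^+)$ fixes every $(\alpha,0)$, and its derivative at the origin is block diagonal. By the mean value inequality, there are $\rho<1$ and a neighborhood of the origin on which
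$$\|\beta^+\|\le\rho\|\beta\|,\qquad\|\alpha^+-\alpha\|\le\|\beta\|.$$

While an orbit stays in this neighborhood, the total motion of $\alpha$ is at most $\|\beta_0\|/(1-\rho)$. By induction, an orbit that starts close enough to the origin never leaves. It converges geometrically to a point $(\alpha_\infty,0)\in\mathcal M$ with $\|\alpha_\infty\|\le\|\alpha_0\|+\|\beta_0\|/(1-\rho)$. The outputs are continuous in the parameters, so they are within $\varepsilon$ of $y$ when the initial neighborhood is small enough. ∎
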